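# The Value of Historical Datasets in Universal Outlier Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A universal outlier detector is trained once on labeled historical datasets and then applied, through a similarity matrix, to datasets of any size and dimension. We determine how much such training can gain and how many datasets it takes. The benchmark is the class of all stable (1-Lipschitz) detectors, with detections counted at margin $\varepsilon$.

First, we give a detector, RowOD, with no training and no hyperparameters, that competes with this whole class on every Gaussian similarity matrix. A point that any stable detector places in its top $k$ lies in the top $e^{O(1/\varepsilon^2)}k$ of RowOD, whatever the size and dimension. No such guarantee holds for $k$NN, KDE or LOF.

Second, the exponent has the optimal order. In the worst case it remains optimal for every learner with up to $\exp(e^{c/\varepsilon^2})$ historical datasets, whereas $\exp(e^{C/\varepsilon^2})$ datasets remove the factor.

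Third, for an arbitrary similarity function, stable detectors can be learned from history if and only if a detector with no history comes within a constant factor of all of them. Both properties are equivalent to finite fat-shattering dimension of the similarity.

## 1 Introduction

Outlier detection (OD) ranks the points of an unlabeled dataset so that the abnormal ones come first. Classical methods, such as $k$-nearest neighbors ($k$NN), kernel density estimation (KDE) and the local outlier factor (LOF), treat each dataset separately. Recent methods train one model on many datasets and apply it unchanged to new ones (Ding et al., 2026; Li et al., 2026). UniOD (Fu & Fan, 2026) does this across unrelated feature spaces. It replaces each dataset by Gaussian similarity matrices and feeds these, with their leading eigenvectors, to graph networks.

The measured gain from training is uneven. Fu and Fan report an average AUROC of 78.93 on one group of datasets, against 77.55 for Isolation Forest. On the other group they report 78.52, against 78.45 for $k$NN. Apartsin & Aperstein (2026) find that two other pretrained detectors do not beat a default detector at a 2% anomaly rate. The generalization bound for UniOD compares the test and training errors of one architecture, and it grows with the size of the datasets. Three questions remain open:

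- **The gain from history.** How far can a universal model, with unlimited training, move ahead of a detector that was never trained?
- **The amount of history.** How many labeled datasets are needed to match the best universal model over all sizes and dimensions?
- **The role of the similarity.** Which property of the Gaussian kernel makes universal OD possible?

We answer all three for stable detectors. Our contributions are the following.

- We introduce RowOD, which counts neighbors among the *rows* of the similarity matrix. At every point of every dataset, its rank is within a dimension-free and size-free factor of the margin rank under every stable detector (Theorem 4.1).
- We prove that the best possible factor is $e^{\Theta(1/\varepsilon^2)}$, and that removing it takes $\exp(e^{\Theta(1/\varepsilon^2)})$ datasets in the worst case (Theorem 4.2).
- For general similarities, we prove that learning from history is possible exactly when history is worth at most a constant factor (Theorem 4.3).
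- We relate the benchmark class to UniOD, and show that classical detectors lose an unbounded factor against it (Propositions 4.4 and 4.5).

## 2 Related Work

**OD without training.** Scoring a point by the number of neighbors in a ball goes back to Knorr & Ng (1998). The distance between kernel rows is an unnormalized diffusion distance (Coifman & Lafon, 2006). RowOD combines these two ideas, and merges scales with summable weights as in the universal tests of Martin-Löf (1966). Earlier guarantees for neighbor methods concern a sampling distribution on a fixed feature space (Zhao & Saligrama, 2009; Gu et al., 2019). Ours is deterministic and compares one detector with a whole class. The comparison factor is a margin analogue of the disagreement coefficient and star number (Hanneke & Yang, 2015).

**Learning across input sizes.** Levin et al. (2025) identify transferability with continuity on a limit space. Our notion of stability is a version of their Lipschitz transferability for the score of one point. Levie (2023) and Levin & Chandrasekaran (2026) derive size-independent upper bounds from compactness. Yao et al. (2026) prove universal approximation for point clouds of all sizes in a fixed ambient dimension. Tahmasebi & Weber (2026) obtain minimax rates across sizes under source conditions, also at fixed feature dimension. Our bounds are uniform in the feature dimension too, and they control every point, as rare outliers require. Covering the whole space of datasets would give a doubly exponential factor in Theorem 4.1. We obtain the optimal single exponential.

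**Combinatorial dimension and regularity.** Fat-shattering dimension characterizes uniform convergence (Alon et al., 1997) and bounds $L^2$ entropy (Mendelson & Vershynin, 2003). Our learning upper bound adapts the row-clustering proof of regularity for graphs of bounded VC dimension (Alon et al., 2007; Lovász & Szegedy, 2010). Our lower bound is in the spirit of the robust asymmetry of random graphs (O'Donnell et al., 2014). Here the asymmetry must be built inside a prescribed similarity, of which we control only some threshold comparisons.

## 3 Methodology

### 3.1 Problem Statement

Let $\kappa:\Omega\times\Omega\to[0,1]$ be symmetric. A dataset $X=(x_1,\dots,x_n)$, with $n$ arbitrary and repetitions allowed, has similarity matrix $A_{ij}=\kappa(x_i,x_j)$ with rows $A_i$. In the *Gaussian case*, $\Omega=\bigcup_D\mathbb R^D$ and $\kappa(x,y)=e^{-\|x-y\|^2/2}$. Any other bandwidth, including a data-dependent one, amounts to rescaling $X$. The letters $c,C$ denote positive absolute constants.

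A detector assigns scores $s_i=s(X,i)$, with larger scores meaning more abnormal. Define
$$
\operatorname{rank}_s(i)=\#\{j:s_j\ge s_i\},\qquad
\operatorname{rank}^{\varepsilon}_s(i)=\#\{j:s_j>s_i-\varepsilon\},\qquad 0<\varepsilon\le1 .
$$

A *task* is a dataset with a nonempty set $O\subseteq[n]$ of outliers. Following Baxter (2000), an *environment* is any distribution over tasks. The risk of a detector is
$$
\mathcal L(s)=\mathbb E\Big[\frac1{|O|}\sum_{i\in O}\frac{\operatorname{rank}_s(i)}n\Big].
$$
The margin risk $\mathcal L_\varepsilon(s)$ uses $\operatorname{rank}^\varepsilon_s$ instead. Without ties, the mean rank of $k$ outliers is $(k+1)/2+(n-k)(1-\mathrm{AUROC})$, so this is the usual criterion.

### 3.2 Stable Detectors

Let $X,X'$ be datasets, and let $\pi$ be a coupling of the uniform distributions on their indices. Put
$$
\|A_i-A'_{i'}\|_\pi^2=\sum_{b,b'}\pi(b,b')(A_{ib}-A'_{i'b'})^2,\qquad
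\|A-A'\|_\pi^2=\sum_{a,a'}\pi(a,a')\|A_a-A'_{a'}\|_\pi^2,
$$
and define
$$
\delta\big((X,i),(X',i')\big)=\min_\pi\max\big\{\|A-A'\|_\pi,\ \|A_i-A'_{i'}\|_\pi\big\}.
$$
This is a pointed Gromov–Wasserstein distance (Mémoli, 2011). It makes sense for all real symmetric matrices, and gluing couplings proves the triangle inequality.

A detector is **stable** if it is 1-Lipschitz for $\delta$. No architecture, model size or training method is specified. Dividing a score by its Lipschitz constant preserves its ranking, so $\varepsilon$ measures the margin relative to that constant.

Write $\mathrm{OPT}_\varepsilon=\inf_{s\text{ stable}}\mathcal L_\varepsilon(s)$. A learner receives $M$ independent labeled tasks and returns a detector $\hat s$. The learner may randomize, and $\hat s$ may be unstable and may use the raw features. Let $G(M,\varepsilon,\alpha)$ be the infimum of all $G\ge0$ for which some learner guarantees
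$$
\mathbb E\,\mathcal L(\hat s)\le G\cdot\mathrm{OPT}_\varepsilon+\alpha\qquad\text{in every environment.}\tag{1}
$$
The case $M=0$ measures the largest possible value of history.

### 3.3 Proposed Method

RowOD uses the row distance $\rho(i,j)=\|A_i-A_j\|_2/\sqrt n$. It has three steps.

1. For $\ell=0,1,2,\dots$, count the neighbors $b_\ell(i)=\#\{j:\rho(i,j)<2^{-\ell}\}$.
2. Convert the counts into ranks $R_\ell(i)=\#\{j:b_\ell(j)\le b_\ell(i)\}$.
3. Output the score $-w(i)$, where $w(i)=\min_{\ell\ge0}(\ell+1)(\ell+2)R_\ell(i)$.

Since $w(i)\le2n$, only $\ell\le\sqrt{2n}$ matters. Given $A$, the running time is $O(n^3)$. We write $\operatorname{rank}_{\rm row}$ for the resulting rank.

In the Gaussian case, $\rho$ can be read from the features that UniOD uses. Let $A=\sum_l\lambda_lu_lu_l^\top$ with $\lambda_1\ge\lambda_2\ge\cdots$, and let $\tilde x_{il}=\sqrt{\lambda_l}\,u_l(i)$. Then
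$$
\rho(i,j)^2=\sum_{l=1}^n\frac{\lambda_l}{n}(\tilde x_{il}-\tilde x_{jl})^2 .
$$

## 4 Theoretical Analysis

### 4.1 Competitive Analysis

Let $P_X(\eta)$ be the largest number of points of $X$ with pairwise row distances at least $\eta$.

**Theorem 4.1.** *Let $X$ be any dataset. Let $s$ be any stable detector or, more generally, any score vector with $|s_i-s_j|\le\rho(i,j)$. For all $i$ and all $\varepsilon\in(0,1]$,*
$$
\operatorname{rank}_{\rm row}(i)\le\Gamma\cdot\operatorname{rank}^\varepsilon_s(i),\qquad
\Gamma=\log_2^2(8/\varepsilon)\,P_X(\varepsilon/2).\tag{2}
$$
*If $A$ is positive semidefinite, as in the Gaussian case, then*
$$
P_X(\varepsilon/2)\le\det\Big(I+\frac{64A}{n\varepsilon^2}\Big)\le e^{64/\varepsilon^2}.\tag{3}
$$

The proof is in Appendix A. We note three consequences.

- **Few points can ever be flagged.** Over all stable detectors together, at most $\Gamma k$ points reach the top $k$ with margin $\varepsilon$. RowOD lists them all without labels. Training can only choose among them.
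- **History has bounded value when outliers are rare.** Suppose there are $k$ outliers, and $s$ orders all but a fraction $p$ of the outlier–inlier pairs with margin $\varepsilon$. Averaging (2) over the outliers gives
$$
1-\mathrm{AUROC}(\text{RowOD})\le\Gamma\Big(p+\frac{k}{n-k}\Big).
$$
For Gaussian similarity and fixed $\varepsilon$, the AUROC of RowOD therefore tends to 1 whenever $p$ and $k/n$ tend to 0, however fast the dimension grows.
- **The factor can be certified.** The determinant in (3) depends only on the spectrum of the unlabeled test matrix.

### 4.2 Sample Complexity Analysis

We next show that the factor in Theorem 4.1 is unavoidable, and find how much history removes it.

**Theorem 4.2.** *In the Gaussian case there are absolute constants $c,C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $0<\alpha\le1/264$,*
$$
\begin{aligned}
e^{c/\varepsilon^2}\le G(M,\varepsilon,\alpha)&\le e^{C/\varepsilon^2}&&\text{if }\ 0\le M\le\exp\big(e^{c/\varepsilon^2}\big),\\
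G(M,\varepsilon,\alpha)&\le1&&\text{if }\ M\ge\alpha^{-2}\exp\big(e^{C/\varepsilon^2}\big).
\end{aligned}
$$
*The lower bound holds even when every task has one outlier and a single stable detector always ranks it first with margin $\varepsilon$. The theorem also holds when the bandwidth is $\beta$ times the mean pairwise distance, as in UniOD, with $c$ and $\varepsilon_0$ depending on $\beta$.*

The proof is in Appendix B. In the worst case, then, RowOD already attains the optimal order of $\log G$ among learners with doubly exponentially many datasets. Particular environments can be much easier. The proof bounds the excess risk by $\sqrt{H\ln H/(2M)}$, where $H$ counts only the types of pointed datasets that occur in the environment.

### 4.3 General Similarities

Let $v(\gamma)$ be the fat-shattering dimension of $\{\kappa(x,\cdot):x\in\Omega\}$. That is, $v(\gamma)$ is the supremum of all $r$ for which there are $z_1,\dots,z_r\in\Omega$, thresholds $t_1,\dots,t_r$ and points $x_\xi\in\Omega$ with
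$$
\xi_j\big(\kappa(x_\xi,z_j)-t_j\big)\ge\gamma\qquad\text{for all }\xi\in\{\pm1\}^r,\ j\in[r].\tag{4}
$$

**Theorem 4.3.** *For any symmetric $\kappa:\Omega\times\Omega\to[0,1]$, the following are equivalent.*

1. *$v(\gamma)<\infty$ for all $\gamma>0$.*
2. *History is worth at most a constant factor: $G(0,\varepsilon,0)<\infty$ for all $\varepsilon$.*
3. *Stable detectors are learnable: for all $\varepsilon$ and $\alpha>0$, some finite $M$ gives $G(M,\varepsilon,\alpha)\le1$.*

*Quantitatively, let $V=(1+v(c\varepsilon))\ln(2/\varepsilon)$. Then $G(0,\varepsilon,0)\le e^{CV}$, and $G(M,\varepsilon,\alpha)\le1$ for $M\ge\alpha^{-2}\exp(e^{CV})$. Conversely, there is an absolute $r_0$ such that $v(500\varepsilon)\ge r\ge r_0$ implies*
$$
G(M,\varepsilon,\alpha)\ge e^{cr}\qquad\text{for all }M\le\exp(e^{cr})\text{ and }\alpha\le1/264.\tag{5}
$$

The proof is also in Appendix B. The condition can fail for natural similarities. Replace the Euclidean norm in the Gaussian kernel by the maximum norm. Then $z_j=e_j$ and $x_\xi=\xi/2$ show that $v(1/4)=\infty$. At margin $1/2000$, no finite amount of history gives any finite factor.

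### 4.4 Relation to UniOD and Classical Detectors

The next proposition describes the scope of the benchmark. UniOD needs separate treatment, because its output can depend on arbitrary choices of eigenvectors.

**Proposition 4.4.**

*(a) The following detectors are stable after division by a constant that does not depend on the dataset.*

- *Finite networks with constant initial states and layers $h_i\leftarrow f\big(h_i,\frac1n\sum_jg(h_i,h_j,A_{ij})\big)$, where $f,g$ are locally Lipschitz.*
- *Subsample ensembles $\mathbb E\,\varphi(B)$, where $\varphi$ is Lipschitz and $B$ lists the pairwise similarities among $x_i$ and a fixed number of points sampled with replacement.*

*(b) In the Gaussian case, let $\tilde x_i\in\mathbb R^d$ be the leading $d$ features, padded with zeros if $n<d$. For each stable $s$ there are ReLU networks $f,g$ such that*
$$
\Big|s(X,i)-f\Big(\tilde x_i,\frac1n\sum_jg(\tilde x_j)\Big)\Big|\le\frac3{\sqrt d}
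$$
*for all datasets of all sizes and dimensions, all $i$, and all choices of eigenvectors.*

*(c) Fix a UniOD model with $K$ bandwidths, features $\tilde x_i\in\mathbb R^{Kd}$, $L$ sum-aggregation layers, and Lipschitz activations and normalizations. Compute $\rho$ from the widest bandwidth, and put $\tilde\rho(i,j)=\max\{\rho(i,j),\|\tilde x_i-\tilde x_j\|/\sqrt K\}$. There is a constant $\Lambda$, depending only on the model, such that RowOD run on $\tilde\rho$ satisfies (2) against the score $\mathrm{logit}/(\Lambda n^L)$, with*
$$
\Gamma=\log_2^2(8/\varepsilon)\,e^{256/\varepsilon^2}(1+8/\varepsilon)^{Kd}.
$$
*With mean aggregation, the factor $n^L$ is omitted.*

Part (a) covers softmax attention, which is a ratio of two means with a denominator bounded below. It also covers narrower bandwidths, whose similarities are the powers $A_{ij}^t$ with $t\ge1$. Part (b) supports the design of UniOD: spectral features and one layer of uniform attention with a skip connection approximate the entire benchmark class.

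**Proposition 4.5.** *There are an absolute $\varepsilon>0$ and arbitrarily large Gaussian tasks with four outliers on which the following hold.*

- *One fixed stable detector ranks the outliers above all inliers with margin $\varepsilon$.*
- *RowOD ranks the outliers above all inliers.*
- *Euclidean $k$NN, KDE and LOF give every point the same score, for every neighborhood size and bandwidth.*

Both propositions are proved in Appendix D. A universal model can thus beat these classical methods by an unbounded factor. By Theorem 4.1, all but a constant factor of that gain is available without training.

## 5 Conclusion

For stable detectors on Gaussian similarity matrices, history is worth at most a factor $e^{O(1/\varepsilon^2)}$ in rank, this order is attained, and securing the gain in every environment takes $\exp(e^{\Theta(1/\varepsilon^2)})$ datasets. For general similarities, one combinatorial dimension governs both quantities.

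The worst-case constants are large, so useful gains from pretraining on real benchmarks are not excluded. The benchmark does not include all models that read raw features, or local rules such as $k$NN with fixed $k$. We have not evaluated RowOD empirically.

## A Proof for Theorem 4.1

The identity coupling gives $\delta((X,i),(X,j))\le\rho(i,j)$. Hence every stable detector satisfies $|s_i-s_j|\le\rho(i,j)$. The three steps below use only this inequality, so they remain valid with any pseudometric in place of $\rho$.

Let $\ell=\lceil\log_2(1/\varepsilon)\rceil$ and $\eta=2^{-\ell}\in(\varepsilon/2,\varepsilon]$.

**Step 1: highly ranked points have few neighbors.** If $\rho(i,j)<\eta$, then $s_j>s_i-\varepsilon$. Thus $b_\ell(i)\le\operatorname{rank}^\varepsilon_s(i)$.

**Step 2: few points have few neighbors.** Choose a maximal subset of $\{j:b_\ell(j)\le b_\ell(i)\}$ with pairwise distances at least $\eta$. The open $\eta$-balls around its members cover that set, and each contains at most $b_\ell(i)$ points. Thus $R_\ell(i)\le P_X(\varepsilon/2)\,b_\ell(i)$.

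**Step 3: merging the scales.** For each $k$ and $t\ge0$, at most $t$ points satisfy $R_k(j)\le t$. Indeed, the one with the largest $b_k$ counts all of them in its rank. Therefore
$$
\operatorname{rank}_{\rm row}(i)=\#\{j:w(j)\le w(i)\}\le\sum_{k\ge0}\frac{w(i)}{(k+1)(k+2)}=w(i)\le(\ell+1)(\ell+2)R_\ell(i).
$$
Since $\ell+2\le\log_2(8/\varepsilon)$, this proves (2). Inequality (3) is the case $\eta=\varepsilon/2$ of the following lemma, proved in Section C.1. $\square$

**Lemma A.1.** *If $A\succeq0$ and $A_{ii}\le1$ for all $i$, then $P_X(\eta)\le\det\big(I+16A/(n\eta^2)\big)\le e^{16/\eta^2}$.*

## B Proof for Theorems 4.2 and 4.3

We use a covering lemma and a packing lemma for pointed datasets, proved in Sections C.2 and C.3. Write $P(\eta)=\sup_XP_X(\eta)$.

**Lemma B.1.** *Suppose $1/\eta$ is a positive integer and $m=P(\eta)(1+1/\eta)$ is finite. All pointed datasets $(X,i)$ can be partitioned into $H\le e^{2m^3}$ types, each of $\delta$-diameter at most $6\eta$.*

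**Lemma B.2.** *Suppose $v(\gamma)\ge r\ge r_0$. There are an integer $N\ge e^{r/8000}$ and datasets $(X_S)_{S\in\mathcal S}$ with the following properties.*

- *$|\mathcal S|\ge e^{N/8}$.*
- *Each $X_S$ has $n=33N$ points, among them a set $S$ of $N$ marked points.*
- *For each marked point $a$ of $X_S$ and each point $u$ of $X_{S'}$, we have $\delta((X_S,a),(X_{S'},u))\ge\gamma/500$ unless $S=S'$ and $u=a$.*

**Step 1: upper bounds.** Averaging (2) over tasks gives
$$
G(M,\varepsilon,\alpha)\le G(0,\varepsilon,0)\le\log_2^2(8/\varepsilon)\,P(\varepsilon/2).\tag{6}
$$

For learning, apply Lemma B.1 with $\eta=1/\lceil13/\varepsilon\rceil\in[\varepsilon/14,\varepsilon/13]$. Let $\mathcal F$ consist of the $H^H$ detectors that assign a score in $[H]$ to each type.

Given a stable $s$, let $\bar s$ take on each type the value of $s$ at a fixed representative. Then $|\bar s-s|\le6\eta$, so $\bar s_j\ge\bar s_i$ implies $s_j\ge s_i-12\eta>s_i-\varepsilon$. Hence $\mathcal L(\bar s)\le\mathcal L_\varepsilon(s)$. Some member of $\mathcal F$ induces the same ranking as $\bar s$, and so $\min_{\mathcal F}\mathcal L\le\mathrm{OPT}_\varepsilon$.

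Let $\hat s$ minimize the empirical risk over $\mathcal F$. The tasks are independent and their losses lie in $[0,1]$. Hoeffding's maximal inequality gives
$$
\mathbb E\,\mathcal L(\hat s)\le\mathrm{OPT}_\varepsilon+\sqrt{\frac{H\ln H}{2M}}.
$$
Only the order of the types that occur matters, so $H$ may be replaced here by their number. Since $m\le28P(\varepsilon/14)/\varepsilon$, we obtain
$$
G(M,\varepsilon,\alpha)\le1\qquad\text{for }M\ge\alpha^{-2}\exp\big((CP(\varepsilon/14)/\varepsilon)^3\big).\tag{7}
$$

In the Gaussian case, insert Lemma A.1 into (6) and (7). For general $\kappa$, use Theorem 1 of Mendelson & Vershynin (2003). It states that a class of functions bounded by 1, with fat-shattering dimension $v(\cdot)$, has $\eta$-packing number at most $(2/\eta)^{Cv(c\eta)}$ in $L^2(\mu)$, for every probability measure $\mu$ and $0<\eta<1$. Taking $\mu$ uniform on $X$ bounds $P(\eta)$ by this quantity. This proves all the stated upper bounds.

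**Step 2: the lower bound.** Apply Lemma B.2 with $\gamma=500\varepsilon$. For any choice of points $o(S)\in S$, consider the environment that draws $S$ uniformly and presents $X_S$ with the single outlier $o(S)$. The detector
$$
s(X,i)=\max\Big\{0,\ \varepsilon-\min_{S\in\mathcal S}\delta\big((X,i),(X_S,o(S))\big)\Big\}
$$
is stable. It equals $\varepsilon$ at every outlier and $0$ at every inlier. Thus $\mathrm{OPT}_\varepsilon\le1/n$.

Now choose the $o(S)$ independently and uniformly, and fix a learner with $M\le e^{N/8}/2$. With probability at least $1/2$, the test index $S$ does not appear in the history. In that case $o(S)$ is independent of the learned scores on $X_S$. Under any scores, the mean rank of $N$ points is at least $N/2$. The risk averaged over $o$ is therefore at least $N/(4n)=1/132$.

Some fixed $o$ gives at least this risk. In that environment, (1) with $\alpha\le1/264$ forces $G\ge n/264=N/8$. This proves (5).

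In Theorem 4.3, Step 1 shows that statement 1 implies statements 2 and 3. If $v(\gamma)=\infty$ for some $\gamma$, then (5) gives $G(M,\gamma/500,\alpha)=\infty$ for all $M$ and all $\alpha\le1/264$. Both statements then fail.

**Step 3: the Gaussian lower bound.** In $\mathbb R^r$, take $z_j=e_j$ and $x_\xi=\xi/\sqrt r$. Then $\kappa(x_\xi,z_j)=e^{-1+\xi_j/\sqrt r}$. So (4) holds with
$$
t_j=e^{-1}\cosh(r^{-1/2}),\qquad\gamma=e^{-1}\sinh(r^{-1/2})\ge\frac1{e\sqrt r}.
$$
Apply (5) with $r=\lfloor(500e\varepsilon)^{-2}\rfloor$. The data-dependent bandwidth is treated in Section C.4. $\square$

## C Lemmas and Proofs

### C.1 Proof for Lemma A.1

Write $A/n=\sum_la_l^2u_lu_l^\top$ with $a_l>0$ and orthonormal $u_l$. The normalized row $y_i=A_i/\sqrt n$ lies in the span of the $u_l$, and
$$
\sum_l\frac{\langle y_i,u_l\rangle^2}{a_l^2}=\sum_lna_l^2u_l(i)^2=A_{ii}\le1.
$$
Thus all the $y_i$ lie in an ellipsoid with semiaxes $a_l$.

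Let $J=\{l:a_l>\eta/4\}$, and let $E$ be the projection of the ellipsoid onto the coordinates in $J$. The component of each $y_i$ outside $J$ has norm at most $\eta/4$. Rows at distance at least $\eta$ therefore have projections at distance at least $\eta/2$. In particular, $P_X(\eta)=1$ if $J$ is empty.

Otherwise, the open balls of radius $\eta/4$ around these projections are disjoint. They lie in $2E$, because $E$ contains the ball of radius $\eta/4$ about the origin. Comparing volumes and using $2t\le1+t^2$ gives
$$
P_X(\eta)\le\prod_{l\in J}\frac{8a_l}\eta\le\prod_l\Big(1+\frac{16a_l^2}{\eta^2}\Big).
$$
The last product is the stated determinant. It is at most $e^{16/\eta^2}$ because $\sum_la_l^2=\operatorname{tr}(A)/n\le1$. $\square$

### C.2 Proof for Lemma B.1

Fix $(X,i)$. Greedily choose a maximal set of centers with pairwise row distances at least $\eta$. Give each index $b$ a label consisting of the number of the first center within distance $\eta$ and the integer $\lfloor A_{ib}/\eta\rfloor$. There are $m$ possible labels. They partition $[n]$ into cells, some possibly empty.

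Let $\Pi$ be the orthogonal projection that averages within cells, and put $B=\Pi A\Pi$. All rows in a cell are within Euclidean distance $\eta\sqrt n$ of one center row. The mean minimizes squared error, so $\|A-\Pi A\|_F\le\eta n$. Since $A$ is symmetric,
$$
\|A-B\|_F\le\|A-\Pi A\|_F+\|\Pi(A-A\Pi)\|_F\le2\eta n.
$$

The type of $(X,i)$ records two lists:

- the $m^2$ block values of $B$, rounded down to multiples of $\eta$, with value zero for empty blocks;
- the $m$ cell proportions, rounded down to multiples of $\eta^2/m$.

As $1/\eta\le m$, the number of types is at most $(1+m)^{m^2}(1+m^3)^m\le e^{2m^3}$.

Suppose $(X,i)$ and $(X',i')$ have the same type. Some coupling $\pi$ puts mass at least $1-\eta^2$ on pairs with equal labels. All entries lie in $[0,1]$, so
$$
\|A_i-A'_{i'}\|_\pi^2\le\eta^2+\eta^2,\qquad\|B-B'\|_\pi^2\le\eta^2+2\eta^2.
$$
Hence $\|A-A'\|_\pi\le(4+\sqrt3)\eta\le6\eta$, which proves the lemma. $\square$

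### C.3 Proof for Lemma B.2

Shattering supplies many different rows, but a coupling could make them agree by permuting the columns. We first choose rows for which no rearrangement does so. We then reduce couplings to rearrangements.

**Step 1: random candidates.** Take $z_j,t_j,x_\xi$ from (4), and call the $z_j$ *anchors*. Put $N=r\lfloor e^{r/7000}/r\rfloor$. For large $r$,
$$
N\ge\max\{2r,\ e^{r/8000}\},\qquad2N+r\le e^{r/6144}.
$$
Draw independent uniform sign vectors $\xi^1,\dots,\xi^{2N}$, and call the points $y_a=x_{\xi^a}$ *candidates*. Let $U$ index the candidates and the anchors, with $y_u$ the point indexed by $u$.

For a partial injection $g$ from $[r]$ to $[r]$, a candidate $a$ and $u\in U$, define
$$
Z_g(a,u)=\#\big\{j\in\operatorname{dom}g:\ |\kappa(y_a,z_j)-\kappa(y_u,z_{g(j)})|\ge\gamma\big\}.
$$
Call $g$ *far* if $g(j)\ne j$ for at least $r/16$ indices of its domain. We claim that, with probability tending to 1 as $r\to\infty$, both of the following hold.

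**(P1)** $Z_{\rm id}(a,u)\ge r/4$ whenever $u\ne a$.

**(P2)** For every far $g$, fewer than $r$ candidates $a$ satisfy $\min_{u\in U}Z_g(a,u)<r/384$.

Suppose first that $u\ne a$, and condition on $y_u$. For each $j\in\operatorname{dom}g$, one value of $\xi^a_j$ forces $j$ to be counted. This value is $-1$ if $\kappa(y_u,z_{g(j)})\ge t_j$, and $+1$ otherwise. So $Z_g(a,u)$ stochastically dominates $\mathrm{Bin}(|\operatorname{dom}g|,1/2)$. By Hoeffding's inequality, (P1) fails with probability at most $|U|^2e^{-r/8}\to0$.

Suppose next that $u=a$ and $g$ is far. By injectivity, each pair $\{j,g(j)\}$ with $g(j)\ne j$ meets at most two others. We can therefore select at least $r/48$ disjoint pairs. In such a pair, $j$ is counted whenever $\xi^a$ is $+1$ at the endpoint with the larger threshold and $-1$ at the other, with ties broken arbitrarily. These events are independent and have probability $1/4$.

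For far $g$, in both cases $Z_g(a,u)$ dominates $\mathrm{Bin}(\lceil r/48\rceil,1/4)$, conditionally on all sign vectors other than $\xi^a$. Chernoff's inequality gives
$$
\Pr\big[Z_g(a,u)<r/384\ \big|\ (\xi^b)_{b\ne a}\big]\le e^{-r/1536}.\tag{8}
$$

If (P2) fails for $g$, there are $r$ candidates $a$ with partners $f(a)\in U$ such that $Z_g(a,f(a))<r/384$. Form the graph on these candidates with edges $\{a,f(a)\}$, omitting loops and edges that leave the set. Every subgraph has at most as many edges as vertices, so the graph is 3-colorable. Hence there is a subset $I$ of size $q=\lceil r/3\rceil$ with $f(a)\notin I\setminus\{a\}$ for all $a\in I$.

For fixed $g$, $I$ and $f|_I$, the $q$ events are independent given $(\xi^b)_{b\notin I}$, and each satisfies (8). There are at most $(r+1)^r$ partial injections. Thus (P2) fails with probability at most
$$
(r+1)^r\big(|U|^2e^{-r/1536}\big)^q\le(r+1)^re^{-r^2/9216}\to0.
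$$
Fix candidates satisfying (P1) and (P2).

**Step 2: the datasets.** A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of $\{0,1\}^N$. Greedy selection therefore gives at least $e^{N/8}$ words with pairwise distances at least $N/4$.

Group the candidates into $N$ pairs, and let each word choose one candidate from each pair. This gives a family $\mathcal S$ of $N$-element sets with $|S\setminus S'|\ge N/4$ for $S\ne S'$. Let $X_S$ contain each candidate in $S$ once and each anchor $32N/r$ times.

**Step 3: from couplings to injections.** Let $\pi$ couple $X_S$ and $X_{S'}$, whose similarity matrices are $A$ and $A'$. Put
$$
Q_{jl}=\frac{33r}{32}\,\pi\big(\{\text{copies of }z_j\}\times\{\text{copies of }z_l\}\big).
$$
The row and column sums of $Q$ are at most 1. Anchor–anchor pairs carry mass at least $31/33$, so the entries of $Q$ sum to at least $31r/32$.

By the Birkhoff–von Neumann theorem, such a matrix is a convex combination of partial permutation matrices. So there is a random partial injection $g$ with $\Pr[g(j)=l]=Q_{jl}$. For every $a\in S$ and every point $u$ of $X_{S'}$,
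$$
\|A_a-A'_u\|_\pi^2\ge\frac{32\gamma^2}{33r}\,\mathbb EZ_g(a,u)\ge\frac{\gamma^2}{2r}\,\mathbb EZ_g(a,u).\tag{9}
$$

By Markov's inequality, $|\operatorname{dom}g|>15r/16$ with probability at least $1/2$. Such a $g$ is far or fixes at least $7r/8$ indices. At least one of the following cases therefore holds.

*Case 1: $g$ is far with probability at least $1/4$.* Each candidate has mass $1/n$. By (9) and (P2),
$$
\|A-A'\|_\pi^2\ge\frac{\gamma^2}{2rn}\,\mathbb E\sum_{a\in S}\min_{u\in U}Z_g(a,u)\ge\frac{\gamma^2}{2rn}\cdot\frac14\cdot\frac N2\cdot\frac r{384}\ge\Big(\frac\gamma{500}\Big)^2.
$$

*Case 2: $g$ fixes at least $7r/8$ indices with probability at least $1/4$.* For such $g$ and $u\ne a$, (P1) gives $Z_g(a,u)\ge r/8$. By (9),
$$
\|A_a-A'_u\|_\pi^2\ge\gamma^2/64\qquad\text{whenever }u\ne a.
$$
This settles the case $S=S'$. If $S\ne S'$, each candidate $a\in S\setminus S'$ is coupled only to points $u\ne a$. Hence
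$$
\|A-A'\|_\pi^2\ge\frac N{4n}\cdot\frac{\gamma^2}{64}\ge\Big(\frac\gamma{500}\Big)^2.
$$

Since $\pi$ was arbitrary, the lemma follows. $\square$

### C.4 The Data-Dependent Bandwidth

The upper bounds apply after rescaling each dataset. For the lower bound, run Section C.3 with $z_j=e_j$, $x_\xi=\xi/\sqrt r$ and the fixed bandwidth $\sqrt2\beta$. Then (4) holds with $\gamma\ge c_\beta/\sqrt r$.

The matrix $\frac1{2N}\sum_ay_ay_a^\top$ has diagonal entries $1/r$. By Hoeffding's inequality, with probability tending to 1 its other entries are all at most $1/r^2$ in absolute value. We may therefore also require its spectral norm to be at most $2/r$. The second-moment matrix $\Sigma$ of each $X_S$ then has trace 1 and spectral norm at most $36/(33r)\le2/r$.

For independent uniform points $x,x'$ of $X_S$, it follows that
$$
0\le\mathbb E\langle x,x'\rangle=\|\mathbb Ex\|^2\le2/r,\qquad\mathbb E\langle x,x'\rangle^2=\operatorname{tr}\Sigma^2\le2/r.
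$$
All points are unit vectors, and $|\sqrt{1-t}-1+t/2|\le t^2/2$ on $[-1,1]$. The mean pairwise distance is thus $\sqrt2+O(1/r)$.

Using $\beta$ times this distance as the bandwidth changes each similarity by $O_\beta(1/r)$, and hence each value of $\delta$ by $O_\beta(1/r)$. For large $r$, the separation remains at least $\gamma/1000$. Step 2 of Appendix B applies with this margin. $\square$

## D Proofs for the Propositions

### D.1 Proof for Proposition 4.4

**(a)** The hidden states stay in bounded sets that do not depend on the dataset, and $f,g$ are Lipschitz on these sets. Fix a coupling $\pi$. We show by induction on the layer that, for all $a,a'$,
$$
\|h_a-h'_{a'}\|\le\Lambda\big(\|A_a-A'_{a'}\|_\pi+\|A-A'\|_\pi\big),
$$
where $\Lambda$ depends only on the network. The two means in a layer differ by at most a constant times
$$
\|h_a-h'_{a'}\|+\mathbb E_\pi\|h_b-h'_{b'}\|+\|A_a-A'_{a'}\|_\pi.
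$$
Since $\mathbb E_\pi\|A_b-A'_{b'}\|_\pi\le\|A-A'\|_\pi$, the induction closes. Minimizing over $\pi$ proves the claim.

For an ensemble, draw the two subsamples jointly from an optimal coupling. Corresponding entries of $B$ then differ by at most $\delta$ in $L^2$, and the number of entries is fixed.

**(b)** Let $A^{(d)}$ be the Gram matrix of the $\tilde x_i$. These vectors lie in the unit ball $\mathbb B$ of $\mathbb R^d$. For every $i$,
$$
\frac1n\|A_i-A^{(d)}_i\|_2^2=\frac1n\sum_{l>d}\lambda_l^2u_l(i)^2\le\frac{\lambda_{d+1}}nA_{ii}\le\frac1d.
$$
Truncation therefore moves a pointed matrix by at most $d^{-1/2}$ in $\delta$.

Let $\mu_X$ be the empirical law of the features. Give $\mathbb B\times\mathcal P(\mathbb B)$ the metric
$$
\Delta\big((y,\nu),(y',\nu')\big)=\|y-y'\|+2W_2(\nu,\nu'),
$$
under which it is compact. On $\mathbb B$ we have $|\langle x,y\rangle-\langle x',y'\rangle|\le\|x-x'\|+\|y-y'\|$. Hence
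$$
|s(X,i)-s(X',i')|\le\Delta\big((\tilde x_i,\mu_X),(\tilde x'_{i'},\mu_{X'})\big)+2/\sqrt d.
$$

Define
$$
F(y,\nu)=\inf\Big\{s(X',i')+\Delta\big((y,\nu),(\tilde x'_{i'},\mu_{X'})\big)\Big\},
$$
where the infimum runs over all pointed datasets and all choices of eigenvectors. The function $F$ is continuous, and $s(X,i)-2/\sqrt d\le F(\tilde x_i,\mu_X)\le s(X,i)$.

We finish with the standard argument for mean pooling (Bueno & Hylton, 2021). By Stone–Weierstrass, polynomials in $y$ and finitely many moments of $\nu$ approximate $F$ uniformly. Replacing the monomials and the outer polynomial by ReLU networks gives $f$ and $g$ with additional error at most $1/\sqrt d$.

**(c)** Fix a dataset. The inputs satisfy $\|\tilde x_i\|\le\sqrt K$. Every similarity matrix of the model has entries $A_{ij}^t$ for a fixed $t\ge1$, and
$$
\Big\|\sum_b(A_{ib}^t-A_{jb}^t)h_b\Big\|\le tn\,\rho(i,j)\max_b\|h_b\|.
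$$
By induction, after $l$ aggregation layers the states have norm $O(n^l)$ and are $O(n^l)$-Lipschitz for $\tilde\rho$. With mean aggregation, both bounds are $O(1)$.

In the transformer branch the states remain bounded. For fixed bounded keys and values, attention is Lipschitz in the query, uniformly in $n$. This branch is therefore $O(1)$-Lipschitz for $\tilde\rho$. The output network is Lipschitz, so the rescaled logit is 1-Lipschitz for $\tilde\rho$ when $\Lambda$ is large enough.

Cover the rows by at most $e^{256/\varepsilon^2}$ open balls of radius $\varepsilon/4$, using Lemma A.1. Cover the unit ball of $\mathbb R^{Kd}$ by at most $(1+8/\varepsilon)^{Kd}$ open balls of the same radius. Points that share a ball in both covers are at $\tilde\rho$-distance less than $\varepsilon/2$. This bounds the packing number, and Steps 1–3 of Appendix A apply. $\square$

### D.2 Proof for Proposition 4.5

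Index $n=4T$ points by $(\xi,t)\in\{\pm1\}^2\times[T]$. The outliers are those with $t=1$. Prescribe the inner products
$$
\langle x_{\xi,t},x_{\xi',t'}\rangle=\mathbf 1\{(\xi,t)=(\xi',t')\}+p\,\xi_1\xi_1'+q\,\xi_2\xi_2',
$$
where $(p,q)=(\frac18,\frac1{16})$ if the two points have the same label, and $(p,q)=(\frac1{16},\frac18)$ otherwise.

**The points exist.** For $y\in\mathbb R^n$ and $l=1,2$, let $U_l$ and $V_l$ be the sums of $\xi_ly_{\xi,t}$ over the outliers and the inliers, respectively. Bessel's inequality gives $\|y\|^2\ge(U_1^2+U_2^2)/4$. The quadratic form of the prescribed matrix is therefore at least
$$
\big(\tfrac38U_1^2+\tfrac18U_1V_1+\tfrac18V_1^2\big)+\big(\tfrac5{16}U_2^2+\tfrac14U_2V_2+\tfrac1{16}V_2^2\big).
$$
Both brackets are nonnegative, so the matrix is a Gram matrix.

**Classical detectors tie.** All points have squared norm $19/16$. Each has the four inner products $\pm\frac18\pm\frac1{16}$ with every other group $t'$, and the same three inner products within its own group. So all points have the same multiset of distances, and $k$NN and KDE are constant. All $k$-distances are equal, so all reachability distances to neighbors are equal and LOF is identically 1.

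**A stable detector succeeds.** The score $s_i=-(A^3)_{ii}/(3n^2)$ is stable, by the coupling argument for ensembles in Section D.1. Put $a=\tanh\frac18$, $b=\tanh\frac1{16}$ and $c_0=e^{-19/16}\cosh\frac18\cosh\frac1{16}$. Distinct points with the same label have similarity $c_0(1+a\xi_1\xi_1')(1+b\xi_2\xi_2')$. For different labels, $a$ and $b$ are exchanged. As $T\to\infty$,
$$
\frac{(A^3)_{ii}}{n^2}\longrightarrow
\begin{cases}
c_0^3(1+a^3)(1+b^3)&\text{for inliers},\\
c_0^3(1+ab^2)(1+a^2b)&\text{for outliers}.
\end{cases}
$$
The difference is $c_0^3(a-b)^2(a+b)>0$. This gives a fixed margin for all large $T$.

**RowOD succeeds.** By Theorem 4.1, each outlier has rank at most $4\Gamma$, with $\Gamma$ bounded independently of $T$. By symmetry, RowOD gives all inliers the same score. Once $n-4>4\Gamma$, every outlier must therefore score strictly above every inlier. $\square$
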